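\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{defi}{Definition}
\numberwithin{equation}{section}

\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\title[The Long Time Cost of Minimizing Turbulence]{The Long Time Cost of Minimizing Turbulence in the Strongly Forced Sabra Shell Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the sabra shell model with helicity conserving coefficients, driven by a steady force of amplitude $F\ge1$ on finitely many shells and by a control which may act on all shells. The cost is control effort plus enstrophy. Cancelling the force costs a multiple of $F^2$ per unit time, and we ask for the least cost per unit time over long horizons. For the standard shell spacing $\lambda=2$, and for all but countably many others, we show that it lies between $C^{-1}F$ and $C_\eps F^{1+\eps}$ for every $\eps>0$, provided the force is purely imaginary up to a phase symmetry. This covers every force on two shells. For arbitrary phases we get the upper bound $CF^{6/5}$. The bounds are uniform for bounded viscosity $\nu$. If exactly the first two shells are forced, every controlled equilibrium costs at least $C^{-1}F^{8/7}$, and the least such cost is of exact order $F^{4/3}$ when $\nu\le F^{-2/3}$. Hence, for these forces and spacings, the steady turnpike property fails for large $F$. The cheap flows are perturbations of smooth rotating waves of the inviscid model.
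\end{abstract}
\maketitle

\section{Introduction}
A shell model keeps one complex velocity for each band of wave numbers and lets only nearby bands interact. It shares its scaling and its quadratic invariants with the Navier--Stokes equations, and so it is a natural place to study the control of strongly forced flows. We work with the sabra model of \cite{Lvov}. The wave numbers are $k_n=k_0\lambda^n$ with $k_0>0$ and $\lambda>1$, and the controlled equations are
\begin{equation}\label{sabra}
\frac{du_n}{dt}=i\bigl(ak_{n+1}u_{n+2}u_{n+1}^*+bk_nu_{n+1}u_{n-1}^*-ck_{n-1}u_{n-1}u_{n-2}\bigr)-\nu k_n^2u_n+Ff_n+g_n
\end{equation}
for $n\ge1$, with $u_{-1}=u_0=0$. Here $f\ne0$ is a fixed sequence with finite support, $F\ge1$ is the amplitude of the force and $g$ is the control. Throughout we take
\begin{equation}\label{abc}
a=1,\qquad b=\lambda^{-1}-1,\qquad c=-\lambda^{-1},
\end{equation}
so that the nonlinear term conserves the energy $\sum|u_n|^2$ and the helicity $\sum(-1)^nk_n|u_n|^2$. The standard choice is $\lambda=2$.

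Constantin, Levant and Titi \cite{CLT} proved that the viscous model is globally well posed. For $\lambda=2$, Kim \cite{Kim} has shown that the unforced inviscid model blows up from an open set of data. Biswas and Dharmatti \cite{BD} proposed to minimize turbulence in the model through the cost functional
\begin{equation}\label{cost}
J_1(u,g)=\frac12\int_0^T\sum_n\bigl(|g_n|^2+k_n^2|u_n|^2\bigr)\,dt .
\end{equation}
They obtained optimal controls and characterized them by an adjoint equation. In \cite{BD2} they studied feedback stabilization.

To our knowledge the size of the minimum of \eqref{cost} has not been studied. We ask how the least cost per unit time grows with $F$ when the horizon is long. The two obvious strategies give quadratic bounds. The control $g=-Ff$ costs $F^2|f|^2/2$ per unit time, and for $g=0$ the energy inequality gives $O(F^2/\nu^2)$.

We show that one can do much better. Let $\lambda=2$, or let $\lambda$ be any spacing outside a certain countable set. Suppose that $f$ is purely imaginary up to a phase symmetry of the model, as is every force on two shells. Then, for every $\eps>0$ and uniformly for bounded $\nu$,
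\[
C^{-1}F\le\liminf_{T\to\infty}\frac{\inf J_1}{T}\le\limsup_{T\to\infty}\frac{\inf J_1}{T}\le C_\eps F^{1+\eps}
\]
(Theorem \ref{main}). Thus the growth exponent is $1$. An optimal control has root mean square size at most $F^{1/2+o(1)}$, and almost all of the force is balanced by the nonlinear term. For forces with arbitrary phases we prove the weaker upper bound $CF^{6/5}$.

Long horizon problems are often replaced by the corresponding steady problem. The justification is the turnpike property, which says that optimal pairs stay near a steady pair most of the time. Zamorano \cite{Zam} proved a local version for the two dimensional Navier--Stokes equations under smallness assumptions. For general control systems unsteady operation can be better, see \cite{Col} and \cite{TZ}. We show that here it is better by a power of $F$. If exactly the first two shells are forced, the least cost $\cS(F)$ of a controlled equilibrium satisfies
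\[
C^{-1}\min\{F^{4/3},\nu^{-2/7}F^{8/7}\}\le\cS(F)\le CF^{4/3}
\]
(Theorem \ref{steady}). For the spacings above and for large $F$ and $T$, optimal flows therefore stay far from every controlled equilibrium most of the time (Theorem \ref{turnpike}).

For the upper bound we construct smooth solutions of the unforced inviscid model in which every shell rotates at constant modulus. On such a wave of large amplitude a steady force averages out, and we correct for it to any order by a Lindstedt series. The use of reversibility to solve such series is classical, see \cite{Mos} and \cite{Sev}. The main difficulty is that the waves are resonant in the limit of zero modulation, in infinitely many ways, and each resonance has to be shown to split. The waves bifurcate from an equilibrium on a single shell. The $4\times4$ linearization at such an equilibrium was studied in \cite{CLT2}. Periodic solutions of a different kind, given by elliptic functions, were found in \cite{OJ}. For the steady lower bound we make quantitative the linear recursion for triple products, which was used for static solutions of the GOY model in \cite{KLWB}.

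Section 2 contains the functional setting. In Section 3 we construct the waves and study their resonances. Section 4 treats the long time problem. Section 5 treats the steady problem and ends with two examples. We conclude with the questions which remain open.

\section{Functional setting}
Let $H=l^2(\mathbb C)$, with norm $|\cdot|$ and canonical basis $(\phi_n)$, and let $A\phi_n=k_n^2\phi_n$. We put $V_s=D(A^{s/2})$ with norm $|u|_s=|A^{s/2}u|$, and we write $V=V_1$, $\|u\|=|u|_1$ and $V_\infty=\bigcap_sV_s$. Define the real bilinear map
\[
N_n(u,v)=ak_{n+1}u_{n+2}v_{n+1}^*+bk_nu_{n+1}v_{n-1}^*-ck_{n-1}u_{n-1}v_{n-2},
\]
and $N(u)=N(u,u)$. In the notation of \cite{CLT} and \cite{BD}, $B(u,u)=-iN(u)$. The termwise product is continuous from $l^2\times l^2$ to $l^2$, so
\begin{equation}\label{bil}
|N(u,v)|_{s+s'-1}\le C_{s,s'}|u|_s|v|_{s'} .
\end{equation}
Equation \eqref{sabra} becomes
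\begin{equation}\label{eq}
\frac{du}{dt}+\nu Au=iN(u)+Ff+g,\qquad u(0)=u^0 .
\end{equation}

\begin{thm}[{\cite[Theorems 2 and 3]{CLT}}]
Let $\nu>0$, $u^0\in H$ and $g\in L^2([0,T],H)$. Then \eqref{eq} has a unique weak solution $u\in C([0,T],H)\cap L^2([0,T],V)$.
\end{thm}

\begin{defi}\textbf{Mean cost and steady cost.}
A pair $(u,g)$ as in this theorem is called admissible. A pair $(u,g)\in V\times H$ is called steady if $\nu Au=iN(u)+Ff+g$. We put
\[
\cJ_T(F)=\frac1T\inf_{\text{admissible}}J_1(u,g),\qquad
\cS(F)=\frac12\inf_{\text{steady}}\bigl(|g|^2+\|u\|^2\bigr).
\]
\end{defi}

A real sequence with $\theta_{n+1}=\theta_n+\theta_{n-1}$ will be called a Fibonacci sequence. For such a sequence the map $(u_n)\mapsto(e^{i\theta_n}u_n)$ commutes with $A$ and $N$ and preserves all our norms. This is the phase symmetry of \cite{Lvov}.

\begin{defi}\textbf{Reversible force.}
We call $f$ reversible if there is a Fibonacci sequence $\theta$ such that $e^{i\theta_n}f_n\in i\mathbb R$ for all $n$.
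\end{defi}

For imaginary $f$ the uncontrolled inviscid equation is invariant under $u(t)\mapsto u(-t)^*$, which explains the name. A nonzero Fibonacci sequence vanishes at most once, so its values at any two indices can be prescribed. Hence every force on at most two shells is reversible.

We fix $\nu_0>0$ and always assume $0<\nu\le\nu_0$ and $F\ge1$. Constants $C$ may depend on $k_0,\lambda,f,\nu_0$, and on $\eps$ and $K$ where these occur. They never depend on $F,\nu,u^0$ or $T$.

\section{Rotating Waves}
A change of $k_0$ multiplies $N$ by a constant, which can be absorbed into $u$. So in this section and in Lemma \ref{series}, where there is no viscosity, we assume $k_2=1$.

Let $(j_n)_{n\ge1}=(-1,1,0,1,1,2,3,5,\dots)$, which is a Fibonacci sequence. For $\omega,\sigma\in\mathbb R$ put $\omega_n=j_n\omega+j_{n+1}\sigma$. If $U$ is a real sequence, then $u_n=U_ne^{i\omega_nt}$ solves $du/dt=iN(u)$ exactly when
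\begin{equation}\label{wave}
\omega_nU_n=N_n(U),\qquad n\ge1.
\end{equation}
We look for solutions near $U=\phi_3$. First we collect the constants which describe them.

The third shell couples the shells in $I=\{1,2,4,5\}$ through the matrix
\[
M=\begin{pmatrix}0&-ak_2&0&0\\ bk_2&0&ak_3&0\\0&-ck_3&0&bk_4\\0&0&-ck_4&0\end{pmatrix},
\]
whose rows and columns are indexed by $I$. Its characteristic polynomial is
\[
z^4+(abk_2^2+ack_3^2+bck_4^2)z^2+ab^2ck_2^2k_4^2 .
\]
The constant term is negative. So $M$ has two simple real eigenvalues $\pm w$, with $w>0$, and two nonzero imaginary ones. An eigenvector $x$ for $w$ is given by
\[
x_1=-1,\qquad x_2=w,\qquad x_4=\frac{-ck_3w^2}{w^2+bck_4^2},\qquad x_5=\frac{-ck_4x_4}{w},
\]
and $\tilde x=(x_1,-x_2,x_4,-x_5)$ is an eigenvector for $-w$. The matrix $M$ is symmetric for the bilinear form
\[
[\xi,\xi']=\sum_{n\in I}d_n\xi_n\xi_n',\qquad (d_1,d_2,d_4,d_5)=\Bigl(-\frac ba,\,1,\,-\frac ac,\,\frac{ab}{c^2}\Bigr).
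\]
Hence $[x,\tilde x]=0$, and $G:=[x,x]=[\tilde x,\tilde x]$ is nonzero because $w$ is simple. Define the nonzero numbers
\[
x_n=\frac{-ck_{n-1}x_{n-1}x_{n-2}}{j_nw}\quad(n\ge6),\qquad
\beta_n=\frac{bck_{n-1}^2x_{n-2}^2}{j_{n-2}w}\quad(n\ge7),
\]
and note that $2x_6=\lambda x_5^2$. Finally put
\begin{align*}
\tau&=ak_4x_4x_5+bk_3x_2x_4-ck_2x_1x_2,& G_1&=\textstyle\sum_{n\in I}j_nj_{n+1}d_nx_n^2,\\
\tilde\tau&=ak_4x_4x_5-bk_3x_2x_4-ck_2x_1x_2,& Q_\pm&=k_5x_4x_5x_6(ad_4\pm bd_5),\\
\Theta&=-\beta_7-bk_6x_4x_5,
\end{align*}
and
\[
\cR(m)=\begin{pmatrix}Gm+(3G-2G_1)\tau+Q_+&Q_-\\ 2m-2\tau-\tilde\tau-\Theta&m+\Theta\end{pmatrix}.
\]
By \eqref{abc}, all these constants are functions of $\lambda$ alone.

\begin{defi}\textbf{Nonresonant spacing.}
We call $\lambda>1$ nonresonant if $\tau\ne0$ and if, for every $r\in\mathbb Z$, we have $\beta_7\neq r\tau$ and $\det\cR(r\tau)\ne0$.
\end{defi}

\begin{lem}\label{two}
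The spacing $\lambda=2$ is nonresonant, and so are all but countably many $\lambda>1$.
\end{lem}

\begin{proof}
Let $\lambda=2$. Then $b=c=-\frac12$, $d=(\frac12,1,2,-2)$ and $2w^4+3w^2-4=0$. The number $\alpha:=x_4=(\sqrt{41}-5)/8$ is irrational and satisfies $4\alpha^2=1-5\alpha$. Using this relation we get
\begin{gather*}
w^2=2\alpha+\tfrac12,\qquad w^{-2}=1+\alpha,\qquad x_6=x_5^2=\tfrac14(9\alpha-1),\qquad x_4x_5=\tfrac12wx_5^2,\\
G=2-5\alpha,\qquad G_1=1-\tfrac{23}2\alpha,\qquad \tau=(\tfrac72\alpha-1)w,\qquad \tilde\tau=(\tfrac{11}2\alpha-1)w,\\
\beta_7=(20-52\alpha)w,\qquad \Theta=(61\alpha-21)w,\qquad Q_-=\tfrac13Q_+=\tfrac1{16}(85-477\alpha)w .
\end{gather*}
Thus $\tau\ne0$. The equality $\beta_7=r\tau$ would require both $r=-20$ and $7r=-104$. Next,
\begin{align*}
\frac{128}{w^2}\det\cR(r\tau)
&=4\det\begin{pmatrix}(542\alpha-102)r+303-1895\alpha&85-477\alpha\\(14\alpha-4)r+48-147\alpha&(7\alpha-2)r+122\alpha-42\end{pmatrix}\\
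&=(4610r^2+75609r-368533)\\
&\qquad-\alpha\,(26162r^2+427265r-2114333).
\end{align*}
For an integer $r$ this can vanish only if both brackets vanish. The first bracket is congruent to $2r^2-1$ modulo $3$, so it is not zero.

The functions $\tau$, $\beta_7-r\tau$ and $\det\cR(r\tau)$, for $r\in\mathbb Z$, are real analytic in $\lambda\in(1,\infty)$. None vanishes at $\lambda=2$. So each of these countably many functions has at most countably many zeros.
\end{proof}

Let $X=V_2$, and let $\cD$ be the space of sequences $p$ with $((1+|j_n|)p_n)\in X$, with the corresponding norm. The embedding $\cD\subset X$ is compact. For real $U$ we put
\begin{multline*}
\cN_n(p,q)=ak_{n+1}(U_{n+1}p_{n+2}+U_{n+2}q_{n+1})+bk_n(U_{n-1}p_{n+1}+U_{n+1}q_{n-1})\\
-ck_{n-1}(U_{n-2}p_{n-1}+U_{n-1}p_{n-2}),
\end{multline*}
so that $N'(U)p=\cN(p,p^*)$.

\begin{thm}\label{waves}
Let $\lambda>1$. For small $\delta>0$, equation \eqref{wave} has a real solution $(U,\omega,\sigma)\in\cD\times\mathbb R^2$, depending analytically on $\delta$, with the following properties.
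\begin{enumerate}
\item $U\in V_\infty$, $U_3=1$, $U_2=\delta w$ and $U-\phi_3=O(\delta)$ in $\cD$. For each fixed $n\ne3$, $U_n=\delta^{|j_n|}(x_n+O(\delta))$.
\item $\sigma=\tau\delta^2+O(\delta^3)$ and $G(\omega-w)=(Q_+-G_1\tau)\delta^2+O(\delta^3)$.
\item For every real $Z\in X$ there are a real $p\in\cD$ and $\omega',\sigma'\in\mathbb R$ with
\begin{equation}\label{zero}
\omega_np_n-\cN_n(p,p)+(j_n\omega'+j_{n+1}\sigma')U_n=Z_n,\qquad n\ge1 .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Write $U=\phi_3+\delta Y$ with $Y$ real, $Y_3=0$ and $Y_2=w$. For $\delta\ne0$, equation \eqref{wave} is equivalent to
\begin{equation}\label{Y}
\begin{aligned}
(\omega+j_nj_{n+1}\sigma)Y_n&=(MY)_n+\delta j_nN_n(Y),&&n\in I,\\
\sigma&=\delta^2N_3(Y),\\
\omega_nY_n&=\delta N_n(Y),&&n\ge6 .
\end{aligned}
\end{equation}
By \eqref{bil} this is a polynomial equation for $(Y,\omega,\sigma)\in\cD\times\mathbb R^2$ with values in $X$. At $\delta=0$ it is solved by $\omega=w$, $\sigma=0$, $Y=x$ on $I$ and $Y=0$ elsewhere.

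The derivative at this point is an isomorphism. Indeed, the second line determines the variation of $\sigma$, and on the shells $n\ge6$ the derivative is multiplication by $j_nw$. On $I$ there remains the map $(Y',\omega')\mapsto(w-M)Y'+\omega'x$ with $Y_2'=0$. This is invertible because $w$ is simple and $x_2\neq0$. The implicit function theorem gives the branch. The derivative stays invertible for small $\delta$, and undoing the scaling by $\delta$ gives (3).

For small $\delta$ we have $\omega_n\ge w$ for all $n\ge6$. By \eqref{wave} and \eqref{bil}, $U\in V_s$ implies $U\in V_{2s-1}$. Starting from $s=2$ we get $U\in V_\infty$. Let $t_n$ be the norm in $X$ of the part of $U$ on the shells $n,n+1,\dots$. In the same way $t_n\le Ct_{n-1}t_{n-2}$ for $n\ge6$. Since $t_4,t_5=O(\delta)$, we get $t_n=O(\delta^{j_n})$. Therefore
\[
\omega_nU_n=-ck_{n-1}U_{n-1}U_{n-2}+O(\delta^{j_n+1}),\qquad n\ge6,
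\]
and (1) follows by induction.

The second line of \eqref{Y} gives the formula for $\sigma$. We have $N_1(Y)=N_2(Y)=0$, $N_4(Y)=\delta ak_5x_5x_6+O(\delta^2)$ and $N_5(Y)=\delta bk_5x_4x_6+O(\delta^2)$. Applying $[x,\cdot]$ to the first line of \eqref{Y} gives
\[
(\omega-w)(G+O(\delta))+\sigma(G_1+O(\delta))=Q_+\delta^2+O(\delta^3).
\]
This proves (2).
\end{proof}

The linearization at the wave, in the rotating frame, is described by the operator $L_\delta:\cD^2\to X^2$,
\[
L_\delta(p,q)=\bigl(\omega_np_n-\cN_n(p,q),\ -\omega_nq_n+\cN_n(q,p)\bigr)_{n\ge1}.
\]
It has real coefficients. The equation $L_\delta(p,q)=\Omega(p,q)$ reads
\begin{equation}\label{eig}
(\omega_n-\Omega)p_n=\cN_n(p,q),\qquad(\omega_n+\Omega)q_n=\cN_n(q,p).
\end{equation}
We call these the rows $p_n$ and $q_n$.

\begin{thm}\label{nonres}
Let $\lambda$ be nonresonant and let $l\in\mathbb Z^2\setminus\{0\}$. Put $\Omega=l_1\omega+l_2\sigma$. There is $\delta_l>0$ such that $L_\delta-\Omega:\cD^2\to X^2$ is invertible for $0<\delta<\delta_l$.
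\end{thm}

\begin{proof}
By Theorem \ref{waves}, $L_\delta-L_0=O(\delta)$ as an operator from $\cD^2$ to $X^2$. Here $L_0$ corresponds to $U=\phi_3$, $\omega=w$, $\sigma=0$. It is the direct sum of
\begin{itemize}
\item $w-M$ on $\xi:=(q_1,p_2,p_4,p_5)$, and $M-w$ on $(p_1,q_2,q_4,q_5)$;
\item zero on $(p_3,q_3)$;
\item $j_nw$ on $p_n$ and $-j_nw$ on $q_n$, for $n\ge6$.
\end{itemize}
Its real eigenvalues are $0$ with multiplicity four, $\pm2w$ with multiplicity two, and the simple eigenvalues $\pm j_nw$ for $n\ge7$. All are semisimple. For small $\delta$ the operator $L_\delta$ has compact resolvent, so it suffices to show that $\Omega$ is not an eigenvalue. Exchanging $p$ and $q$ changes the sign of $\Omega$, so we may assume $l_1\ge0$.

Let $\Pi$ be the spectral projection of $L_0$ at $l_1w$, and suppose that $v=(p,q)\neq0$ solves \eqref{eig}. Then $(L_0-l_1w)v=O(\delta)\|v\|_{\cD^2}$, and so for small $\delta$
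\begin{equation}\label{LS}
\|v-\Pi v\|_{\cD^2}\le C\delta\|\Pi v\|_{\cD^2}.
\end{equation}
In this proof the constants may depend on $l$. If $\Pi=0$, \eqref{LS} is a contradiction. Three cases remain.

\emph{Case 1: $l_1=0$.} Fix a small disc about $0$. The resolvents converge in norm on its boundary, so for small $\delta$ the spectral projection of $L_\delta$ for this disc has rank four.

Let $\theta$ be a Fibonacci sequence and write $\theta U=(\theta_nU_n)$. Then $\cN_n(\theta U,-\theta U)=\theta_nN_n(U)$, and so $L_\delta(\theta U,-\theta U)=0$. Next, $(sU,s\omega,s\sigma)$ solves \eqref{wave} for every $s$. Let a prime denote the derivative of this family with respect to $s$ or to $\delta$, at $s=1$. Then
\[
L_\delta(U',U')=-(\omega_n'U_n,-\omega_n'U_n)_{n\ge1}\in\ker L_\delta ,
\]
because $(\omega_n')$ is a Fibonacci sequence. We have found four vectors in $\ker L_\delta^2$. Their components on the shells $2$ and $3$ show that they are independent. So $0$ is the only eigenvalue in the disc. But $\Omega=l_2\sigma$ lies in the disc and is not zero, since $\tau\ne0$.

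\emph{Case 2: $l_1=j_n$ with $n\ge7$.} Here $\Pi$ is the projection on the coordinate $p_n$. Normalize $p_n=1$ and write $v=e+\rho$, where $e=\Pi v$. Then
\[
(1-\Pi)(L_\delta-\Omega)\rho=-(1-\Pi)L_\delta e .
\]
The right side involves only $U_m$ with $m\ge n-2$. The operator on the left has a uniformly bounded inverse on $\ker\Pi$. Hence $\rho=O(\delta^{j_{n-2}})$. The row $p_{n-1}$ involves only $U_m$ with $m\ge4$, and it gives
\[
-j_{n-2}w\,p_{n-1}=bk_{n-1}U_{n-2}+O(\delta^{j_{n-2}+1}).
\]
Since $j_{n-1}>j_{n-2}$, the row $p_n$ now gives
\[
(j_{n+1}-l_2)\sigma=-ck_{n-1}U_{n-2}p_{n-1}+O(\delta^{2j_{n-2}+1})=\delta^{2j_{n-2}}(\beta_n+O(\delta)).
\]
For $n=7$ this contradicts $\beta_7\notin\tau\mathbb Z$ when $\delta$ is small. For $n\ge8$ the right side is nonzero and $O(\delta^4)$, while the left side is either zero or of exact order $\delta^2$. This is again a contradiction.

\emph{Case 3: $l_1=2$.} The range of $\Pi$ is spanned by $\xi=\tilde x$ and by the coordinate $p_6$. Let $\eta\tilde x$ be the first part of $\Pi v$, write $p_6=\delta x_6z$, and normalize $|\eta|+|z|=1$. By \eqref{LS}, $\xi=\eta\tilde x+O(\delta)$ and all other components of $v$ are $O(\delta)$. Put $m=(l_2-3)\tau$ and
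\[
\mu=\Omega-\omega_6=(l_2-3)\sigma=m\delta^2+O(\delta^3).
\]
We shall prove that
\begin{equation}\label{red}
\cR(m)\begin{pmatrix}\eta\\ z\end{pmatrix}=O(\delta).
\end{equation}
This is impossible for small $\delta$, since $\det\cR(m)\ne0$.

The rows $p_3$ and $q_3$ show that both $2wp_3$ and $2wq_3$ are equal to $\delta\tilde\tau\eta+O(\delta^2)$. Hence the four rows belonging to $\xi$ can be written, for $n\in I$, as
\[
-\bigl(\omega+(3-j_nj_{n+1})\sigma+\mu\bigr)\xi_n
=(M\xi)_n+\delta p_3(Mx)_n+\delta k_5p_6\gamma_n+O(\delta^3),
\]
where $\gamma=(0,0,ax_5,bx_4)$. We apply $[\tilde x,\cdot]$ and use $[\tilde x,(M+w)\xi]=0$ and $[\tilde x,Mx]=0$. This gives
\[
\bigl(G(\omega-w)+(3G-G_1)\sigma+G\mu\bigr)\eta+\delta^2Q_-z=O(\delta^3).
\]
By Theorem \ref{waves}(2), this is the first line of \eqref{red}.

For the second line put $S=U_5p_6+U_6p_5=\delta^2x_5x_6(z-\eta)+O(\delta^3)$. The row $p_7$ gives $wp_7=-ck_6S+O(\delta^3)$, and the row $p_6$ is
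\begin{equation}\label{row6}
-\mu p_6=bk_6U_5p_7-ck_5(U_4p_5+U_5p_4)+O(\delta^4).
\end{equation}
The leading terms in the last bracket cancel. To evaluate it we use the row $p_5$ and the fifth equation of \eqref{wave}:
\begin{align*}
(\omega_5-\Omega)p_5&=bk_5U_4p_6-ck_4(p_4+U_4p_3)+O(\delta^3),\\
\omega_5U_5&=bk_5U_4U_6-ck_4U_4+O(\delta^5).
\end{align*}
Multiply these by $\lambda U_5$ and $\lambda p_5$ respectively and add. As $2\omega_5-\Omega=\sigma-\mu$, we get
\[
-ck_5(U_4p_5+U_5p_4)=\lambda(\sigma-\mu)U_5p_5-bk_6U_4S+ck_5U_4U_5p_3+O(\delta^4).
\]
We insert this in \eqref{row6} and divide by $\delta^3x_6$. Since $\lambda x_5^2=2x_6$ and $ck_5x_4x_5=-2wx_6$, the result is
\[
-mz=\Theta(z-\eta)-2(\tau-m)\eta-\tilde\tau\eta+O(\delta).
\]
This is the second line of \eqref{red}, and the proof is complete.
\end{proof}

\section{Long Time Optimal Control Problem}
We first show that a rotating wave can absorb a weak steady force, up to an error of high order.

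\begin{lem}\label{series}
Let $\lambda$ be nonresonant and let $K\ge2$ be an integer. Assume that $f$ is reversible or that $K=2$. Then for each $\kappa\in(0,1]$ there are smooth functions $v,h:\mathbb R\to V_\infty$ such that, for all $t$,
\[
\frac{dv}{dt}=iN(v)+\kappa f+h,\qquad |Av(t)|\le C,\qquad |h(t)|\le C\kappa^{K+1},
\]
with $C$ independent of $\kappa$.
\end{lem}

\begin{proof}
Let $\chi_n=(j_n,j_{n+1})\in\mathbb Z^2$. Let $\Gamma_k$ be the finite set of sums of at most $k$ vectors $\pm\chi_n$ with $f_n\ne0$. We fix $\delta>0$ so small that Theorem \ref{nonres} applies to every nonzero $l\in\Gamma_K$. Let $\cP_k$ be the space of functions of $\psi\in\mathbb T^2$ of the form
\[
W_n(\psi)=\sum_{l\in\Gamma_k}\hat W_n(l)\,e^{i(\chi_n+l)\cdot\psi},\qquad \hat W(l)\in V_\infty .
\]
Since $\chi_{n+1}=\chi_n+\chi_{n-1}$, the map $N$ sends $\cP_k\times\cP_{k'}$ into $\cP_{k+k'}$. Since $\chi_n$ grows only exponentially, $-i\varpi\cdot\nabla$ sends $\cP_k$ into itself for $\varpi\in\mathbb R^2$. Both operations preserve the property of having real coefficients $\hat W(l)$. The constant function $-if$ lies in $\cP_1$, with coefficient $-if_n\phi_n$ at $l=-\chi_n$.

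We solve
\begin{equation}\label{torus}
-i\varpi\cdot\nabla W=N(W)-i\kappa f
\end{equation}
up to order $K$, with $W=\sum_{k=0}^K\kappa^kW^k$, $W^k\in\cP_k$, and $\varpi=\sum_{k=0}^K\kappa^k\varpi^k$, $\varpi^k\in\mathbb R^2$. At order zero we take $W^0_n=U_ne^{i\chi_n\cdot\psi}$ and $\varpi^0=(\omega,\sigma)$. At order $k\ge1$ we need
\begin{equation}\label{orderk}
-i\varpi^0\cdot\nabla W^k-N'(W^0)W^k-i\varpi^k\cdot\nabla W^0=Z^k,
\end{equation}
where $Z^k\in\cP_k$ is given by $Z^1=-if$ and
\[
Z^k=\sum_{m=1}^{k-1}\bigl(N(W^m,W^{k-m})+i\varpi^m\cdot\nabla W^{k-m}\bigr),\qquad k\ge2 .
\]

Equation \eqref{orderk} couples only the coefficients at $l$ and $-l$. For $l\ne0$ it reads
\[
(L_\delta-l\cdot\varpi^0)\bigl(\hat W^k(-l),\hat W^k(l)^*\bigr)=\bigl(\hat Z^k(-l),-\hat Z^k(l)^*\bigr).
\]
By Theorem \ref{nonres} this has a unique solution, which is real if the data are real. For $l=0$ and real $\hat W^k(0)$, equation \eqref{orderk} is \eqref{zero}. So it can be solved for $\hat W^k(0)$ and $\varpi^k$ whenever $\hat Z^k(0)$ is real. All these solutions belong to $V_\infty$. Indeed $U\in V_\infty$, so $\cN$ maps $X^2$ into $V_\infty$ by \eqref{bil}, and $\omega_n\to\infty$.

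It remains to check that $\hat Z^k(0)$ is real for $k\le K$. If $f$ is reversible, the phase symmetry allows us to assume that $-if$ is real. Then all coefficients of $Z^k$ and $W^k$ are real, by induction on $k$.

Now let $f$ be arbitrary and $K=2$. The vectors $\pm\chi_n$ are nonzero and pairwise distinct. So $\hat Z^1(0)=0$, and we take $\hat W^1(0)=0$ and $\varpi^1=0$. Moreover $\hat W^1(-\chi_m)$ is $-if_m$ times a real sequence, and $\hat W^1(\chi_m)$ is $(-if_m)^*$ times a real sequence. The components of $\hat Z^2(0)$ are real combinations of the products $\hat W^1_n(l)\hat W^1_{n'}(-l)$ and $\hat W^1_n(l)\hat W^1_{n'}(l)^*$, and these are real.

The error in \eqref{torus} is now $\kappa^{K+1}$ times a polynomial in $\kappa$ with coefficients in $\cP_{2K}$. So $v(t)=W(\varpi t)$ has the required properties.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Let $f\ne0$ have finite support, and let $u^0\in H$, $0<\nu\le\nu_0$ and $F\ge1$.
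\begin{enumerate}
\item For every $\lambda>1$ and $T\ge1$ we have $\cJ_T(F)\ge C^{-1}F$.
\item If $\lambda$ is nonresonant and $f$ is reversible, then for every $\eps>0$
\[
\limsup_{T\to\infty}\cJ_T(F)\le C_\eps F^{1+\eps}.
\]
\item If $\lambda$ is nonresonant, then $\limsup_{T\to\infty}\cJ_T(F)\le CF^{6/5}$, whatever the phases of $f$.
\end{enumerate}
In particular, (2) holds for $\lambda=2$ and every force on two shells.
\end{thm}

\begin{proof}
Let $(u,g)$ be admissible and put $E=J_1(u,g)/T$. Choose $n$ with $f_n\ne0$. Multiply the $n$th equation of \eqref{eq} by $6t(T-t)/T^3$, which has integral one, and integrate over $[0,T]$. We integrate the time derivative by parts and use $|N_n(u)|\le C\|u\|^2$. For $T\ge1$, the Cauchy--Schwarz inequality gives
\[
F|f_n|\le C(E^{1/2}+E).
\]
Since $F\ge1$, this proves (1).

For (2) and (3), take $v$ and $h$ from Lemma \ref{series} and put
\begin{equation}\label{pair}
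R=(F/\kappa)^{1/2},\qquad y(t)=Rv(Rt),\qquad g(t)=R^2h(Rt)+\nu Ay(t).
\end{equation}
Then $y$ solves the differential equation in \eqref{eq} with the control $g$, and for all $t$
\[
|g(t)|^2+\|y(t)\|^2\le C\bigl(R^4\kappa^{2K+2}+R^2\bigr)=C\bigl(F^2\kappa^{2K}+F/\kappa\bigr).
\]
With $\kappa=F^{-1/(2K+1)}$ this is at most $CF^{1+1/(2K+1)}$.

We still have to start from $u^0$. On $[0,1]$ put $u(t)=(1-t)e^{-\nu tA}u^0+ty(1)$, and define the control there by \eqref{eq}. The function $du/dt+\nu Au$ is bounded in $H$. Also $|N(u)|\le C|u|\|u\|$ by \eqref{bil}, and this is square integrable. So the control lies in $L^2([0,1],H)$. For $t\ge1$ we follow \eqref{pair}. The cost of the first unit of time does not depend on $T$. Therefore
\[
\limsup_{T\to\infty}\cJ_T(F)\le CF^{1+1/(2K+1)} .
\]
Taking $K$ large gives (2), and taking $K=2$ gives (3). The last assertion follows from Lemma \ref{two}.
\end{proof}

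\section{Steady Control Problem}
We now compare with controlled equilibria when the first two shells are forced. The next lemma expresses that such a force creates a nonzero triple product, which has to be removed by the control or by the viscosity.

\begin{lem}\label{triple}
Let $\lambda>1$ and $f=f_1\phi_1+f_2\phi_2$ with $f_1f_2\ne0$. Every steady pair satisfies
\[
F\le C\bigl(|g|+\|u\|\bigr)\qquad\text{or}\qquad F^2\le C\bigl(|g|\,\|u\|^2+\nu^{1/2}\|u\|^{7/2}\bigr).
\]
\end{lem}

\begin{proof}
The first two equations are
\begin{align*}
iak_2u_3u_2^*&=\nu k_1^2u_1-Ff_1-g_1,\\
i(ak_3u_4u_3^*+bk_2u_3u_1^*)&=\nu k_2^2u_2-Ff_2-g_2 .
\end{align*}
Suppose that the first alternative fails, with a sufficiently large constant. Then $|u_2||u_3|\ge C^{-1}F$ and $|u_3|(|u_1|+|u_4|)\ge C^{-1}F$. In particular $\|u\|\ge C^{-1}$. Put $\Delta_n=k_nu_{n-1}u_nu_{n+1}^*$. Multiplying the two inequalities we get
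\begin{equation}\label{low}
F^2\le C\|u\|\bigl(|\Delta_2|+|\Delta_3|\bigr).
\end{equation}

Let $\Delta_n'$ and $\Delta_n''$ be the real and imaginary parts of $\Delta_n$. For $n\ge3$, we multiply the $n$th equation by $u_n^*$ and obtain
\[
(a\Delta_{n+1}''+b\Delta_n''+c\Delta_{n-1}'')+i(a\Delta_{n+1}'+b\Delta_n'-c\Delta_{n-1}')=\nu k_n^2|u_n|^2-g_nu_n^* .
\]
These are two linear recursions. The characteristic roots of the first are $1$ and $-\lambda^{-1}$. Those of the second solve $z^2-(1-\lambda^{-1})z+\lambda^{-1}=0$. If they are not real, they have modulus $\lambda^{-1/2}$. If they are real, they lie in $(0,1)$ and have product $\lambda^{-1}$. In both cases their moduli exceed $\lambda^{-1}$.

Hence the matrices which solve the homogeneous recursions backwards over $j$ steps have norm at most $C\lambda^j$. Also $|\Delta_n|\le Ck_n^{-2}\|u\|^3$. So for every $m\ge3$,
\begin{align*}
|\Delta_2|+|\Delta_3|&\le C\sum_{n=3}^mk_n\bigl(\nu k_n^2|u_n|^2+|g_n||u_n|\bigr)+Ck_m\bigl(|\Delta_m|+|\Delta_{m+1}|\bigr)\\
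&\le C\bigl(\nu k_m\|u\|^2+|g|\,\|u\|+k_m^{-1}\|u\|^3\bigr).
\end{align*}
Take the least $m\ge3$ with $k_m\ge(\|u\|/\nu)^{1/2}$. Since $\|u\|/\nu\ge C^{-1}$, we also have $k_m\le C(\|u\|/\nu)^{1/2}$. Now \eqref{low} gives the second alternative.
\end{proof}

\begin{thm}\label{steady}
Let $\lambda>1$ and $f=f_1\phi_1+f_2\phi_2$ with $f_1f_2\ne0$. For $0<\nu\le\nu_0$ and $F\ge1$,
\[
C^{-1}\min\{F^{4/3},\nu^{-2/7}F^{8/7}\}\le\cS(F)\le CF^{4/3}.
\]
In particular $\cS(F)\ge C^{-1}F^{8/7}$, and $\cS(F)$ is of exact order $F^{4/3}$ when $\nu\le F^{-2/3}$.
\end{thm}

\begin{proof}
For a steady pair put $E=|g|^2+\|u\|^2$. By Lemma \ref{triple}, either $F^2\le CE$ or $F^2\le C(E^{3/2}+\nu^{1/2}E^{7/4})$. This gives the lower bound.

For the upper bound take
\[
u_3=F^{2/3},\qquad u_2^*=\frac{iF^{1/3}f_1}{ak_2},\qquad u_1^*=\frac{iF^{1/3}f_2}{bk_2},\qquad u_5=\frac{cu_2}{b\lambda},
\]
and let the other components be zero. Then $iN(u)+Ff=-ick_2u_1u_2\phi_3$. So $u$ and $g=\nu Au+ick_2u_1u_2\phi_3$ form a steady pair, and $|g|+\|u\|\le CF^{2/3}$.
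\end{proof}

Together, the two theorems say that optimal flows are strongly unsteady. The next statement applies in particular to the optimal pairs of \cite[Theorem 3.1]{BD}.

\begin{thm}\label{turnpike}
Let $\lambda$ be nonresonant, let $f=f_1\phi_1+f_2\phi_2$ with $f_1f_2\ne0$, and let $0<\eps<1/7$. There is $F_0$ with the following property. Let $F\ge F_0$, $0<\nu\le\nu_0$ and $u^0\in H$, and let $T$ be large enough, depending on these data. Let $(u,g)$ be an admissible pair with $J_1(u,g)\le2\inf J_1$. Then, for all $t\in[0,T]$ outside a set of measure at most $F^{-\eps/2}T$,
\[
|g(t)|^2+\|u(t)\|^2\le F^{1+\eps},\qquad\Bigl|\frac{du}{dt}(t)\Bigr|\ge C^{-1}F^{1-\eps},
\]
and the distance in $V\times H$ from $(u(t),g(t))$ to every steady pair is at least $C^{-1}F^{4/7}$.
\end{thm}

\begin{proof}
By Theorem \ref{main}, $J_1(u,g)\le CF^{1+\eps/4}T$ for large $T$. If $F_0$ is large, Chebyshev's inequality gives the first estimate outside a set of the stated measure. Fix a time $t$ at which it holds and at which all the equations \eqref{sabra} hold.

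By Theorem \ref{steady}, every steady pair has norm at least $C^{-1}F^{4/7}$. Since $(1+\eps)/2<4/7$, the claim on the distance follows for large $F_0$.

For the remaining estimate we may assume that $du/dt\in H$ at time $t$. Then $(u,g-du/dt)$ is a steady pair at that time. We have $\nu^{1/2}\|u\|^{7/2}\le CF^{7(1+\eps)/4}$, and this exponent is less than $2$. So for large $F_0$ each alternative of Lemma \ref{triple} gives $|g-du/dt|\ge C^{-1}F^{1-\eps}$. As $|g|\le F^{(1+\eps)/2}$ and $(1+\eps)/2<1-\eps$, the theorem follows.
\end{proof}

We close with two examples. The first shows that the gap between the two problems depends on the force. The second applies the construction to a fixed force and a small viscosity.

\begin{ex}\textbf{One forced shell.}
Let $\lambda>1$ and $f=f_m\phi_m$. Put
\[
u_{m+1}=F^{1/2},\qquad u_{m+2}=\frac{iF^{1/2}f_m}{ak_{m+1}},\qquad u_{m+4}=\frac{c\,u_{m+1}u_{m+2}}{b\lambda\,u_{m+2}^*},
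\]
and let the other components be zero. Then $iN(u)+Ff=0$, so $(u,\nu Au)$ is a steady pair of cost at most $CF$. It can be reached from any $u^0$ as in the proof of Theorem \ref{main}. By part (1) of that theorem, both $\cS(F)$ and $\limsup_T\cJ_T(F)$ are of exact order $F$.
\end{ex}

\begin{ex}\textbf{Vanishing viscosity.}
Let $\lambda$ be nonresonant, let $f$ be reversible, and let $F=1$ and $\nu\le1$. Take $\kappa=\nu^{1/K}$ in \eqref{pair}. We get a controlled flow $y$ which satisfies, for all time,
\[
|g(t)|\le C\nu^{1-1/(2K)},\qquad \nu\|y(t)\|^2\le C\nu^{1-1/K}.
\]
Here $K\ge2$ is arbitrary. So, from a suitable initial state, a control almost as small as $\nu$ keeps the rate of energy dissipation almost as small as $\nu$.
\end{ex}

\section{Conclusion}
For nonresonant spacings, including $\lambda=2$, and reversible forces of finite support, the long time mean of the least cost grows with exponent $1$ in the amplitude of the force. When exactly the first two shells are forced, controlled equilibria cannot attain this exponent.

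Several points remain open. We do not prove that the series of Lemma \ref{series} converges, and we do not know whether the factor $F^\eps$ can be removed. For forces which are not reversible, the coefficient $\hat Z^3(0)$ need not be real, and we only place the exponent between $1$ and $6/5$. At fixed viscosity we only place the steady exponent between $8/7$ and $4/3$. Our controls act on all shells, and one would like to know the cost when they act on finitely many. Finally, the construction uses the Fibonacci phase symmetry, so the GOY model needs a separate argument.

\begin{thebibliography}{99}
\bibitem{BD} T. Biswas and S. Dharmatti, \emph{Control problems and invariant subspaces for the sabra shell model of turbulence}, arXiv:1709.08874.
\bibitem{BD2} T. Biswas and S. Dharmatti, \emph{Interior and $H^\infty$ feedback stabilization for sabra shell model of turbulence}, arXiv:1911.07507.
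\bibitem{Col} F. Colonius, \emph{Optimal Periodic Control}, Lecture Notes in Math. 1313, Springer, 1988.
\bibitem{CLT} P. Constantin, B. Levant and E. S. Titi, \emph{Analytic study of shell models of turbulence}, Physica D \textbf{219} (2006), 120--141.
\bibitem{CLT2} P. Constantin, B. Levant and E. S. Titi, \emph{Sharp lower bounds for the dimension of the global attractor of the Sabra shell model of turbulence}, arXiv:physics/0611004.
\bibitem{KLWB} L. Kadanoff, D. Lohse, J. Wang and R. Benzi, \emph{Scaling and dissipation in the GOY shell model}, Phys. Fluids \textbf{7} (1995), 617--629.
\bibitem{Kim} T. Kim, \emph{Finite-time blowup in the inviscid GOY and Sabra models}, arXiv:2611.32870.
\bibitem{Lvov} V. S. L'vov, E. Podivilov, A. Pomyalov, I. Procaccia and D. Vandembroucq, \emph{Improved shell model of turbulence}, Phys. Rev. E \textbf{58} (1998), 1811--1822.
\bibitem{Mos} J. Moser, \emph{Convergent series expansions for quasi-periodic motions}, Math. Ann. \textbf{169} (1967), 136--176.
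\bibitem{OJ} P. Olesen and M. H. Jensen, \emph{Exact periodic solutions of shell models of turbulence}, arXiv:0705.3123.
\bibitem{Sev} M. B. Sevryuk, \emph{Reversible Systems}, Lecture Notes in Math. 1211, Springer, 1986.
\bibitem{TZ} E. Tr\'elat and E. Zuazua, \emph{Turnpike in optimal control and beyond: a survey}, arXiv:2503.20342.
\bibitem{Zam} S. Zamorano, \emph{Turnpike property for two-dimensional Navier--Stokes equations}, arXiv:1601.04984.
\end{thebibliography}

\end{document}
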